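# A Splitting Search Method for Constrained Simulation Optimization at All Constraint Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained simulation optimization (CSO) is usually analyzed for one fixed vector of constraint thresholds, although choosing the thresholds is part of the decision. We study how many simulation runs are needed to find an $\epsilon$-stationary point for *every* threshold vector in $[0,1]^m$. The problem is smooth and nonconvex, with $d$ variables and a fixed number $m$ of noisy constraints.

Under common random numbers (CRNs), mean-square smooth sample paths and a constraint qualification, we give a splitting algorithm that uses $\tilde O(d\,\epsilon^{-\max\{3,\,2+m/2,\,m\}})$ runs. This is optimal up to logarithms for $m\ge2$. With two constraints, the whole frontier fits within the best known budget for one unconstrained problem, up to logarithms. With four or more, the noise costs only logarithmic factors.

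Without CRNs, the optimal budget rises to $\tilde\Theta(d^2\epsilon^{-m-4})$ for $m\ge2$. With CRNs and smooth paths but no constraint qualification, it is $\tilde\Theta(d\,\epsilon^{-m-2})$ for $m\ge1$. The lower bounds assume $d>2m$ and allow the diameter of the decision set to depend on $\epsilon$.

## 1 Introduction

Simulation models are often used to minimize a cost while keeping other performance measures below given levels. We consider the family of problems

$$\min_{x\in\mathcal X}\ h_0(x)=\mathbb E[h_0(x;\xi)]\quad\text{s.t.}\quad h_j(x)=\mathbb E[h_j(x;\xi)]\le b_j,\quad j=1,\dots,m.\tag{1}$$

Here $\mathcal X\subset\mathbb R^d$ is convex, and the $h_j$ are smooth, possibly nonconvex, and observed only through simulation.

Jin, Gao and Lam (2026) gave a finite-time guarantee for (1) with one fixed $b$. In their queueing example, $b$ is the tolerated mean waiting time. A planner usually chooses such a number after seeing what each service level costs. The object of interest is then the *frontier*: a solution for every $b$.

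At accuracy $\epsilon$ there are about $\epsilon^{-m}$ distinguishable thresholds, and solving them separately multiplies the budget by this factor. Warm starts are the usual remedy. In a nonconvex problem, however, a small change in $b$ can destroy the current local solution and start a long descent. That descent enters regions where the gradients must be simulated afresh.

**Our Contributions.** We prove the following bounds, up to logarithmic factors, on the runs needed to compute a stationary point for every threshold. We write $\bar m=\max\{m,2\}$. The exponent $\beta\in[0,2]$ measures sample-path smoothness (Assumption 2), and CQ is the constraint qualification in Assumption 3.

| Model | Runs | Optimal for |
|---|---|---|
| CRNs, smooth paths ($\beta=2$), CQ | $d\,\epsilon^{-\max\{3,\,2+m/2,\,m\}}$ | $m\ge2$ |
| CRNs, general $\beta$, CQ | $d\,\epsilon^{-\max\{2+\bar m/2,\ \bar m+2-\beta\}}$ | $m\ge2$ |
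| Independent runs, CQ | $d^2\epsilon^{-\bar m-4}$ | $m\ge2$ |
| CRNs, $\beta\ge1$, no CQ | $d\,\epsilon^{-m-2}$ | $m\ge1$ |

The lower bounds hold for every $d>2m$ and allow arbitrary adaptive reuse of seeds in the CRN model. They are worst cases over decision sets of unrestricted diameter.

The main algorithm, *splitting threshold search* (STS), moves the threshold along a Markov chain that is nearly a martingale. It then clones the search repeatedly, just before a random terminal time. The clones share expensive gradient estimates and rarely need new ones. With our estimator, a single uncloned search would cost at least $d\,\epsilon^{-m-1}$ runs. Splitting lowers this exponent to $3.5$ for $m=3$ and to $m$ for $m\ge4$.

**Related Work.** We measure stationarity by a norm, whereas Jin et al. (2026) use its square. In our convention, their method needs $\tilde O(d\epsilon^{-7})$ runs for one threshold, and that of Nguyen and Balasubramanian (2023) needs $O(d\epsilon^{-6})$. With stochastic gradients available, Chen et al. (2025) obtain $O(\epsilon^{-5})$ for inequality constraints. Cui et al. (2026) obtain $O(\epsilon^{-3})$ for equality constraints with Lipschitz Hessians and uniformly independent gradients.

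For one unconstrained problem with smooth paths, Fang et al. (2018) use $O(d\epsilon^{-3})$ runs. For Lipschitz paths in high dimension, Xia and Yuan (2026) prove an $\Omega(d\epsilon^{-4})$ lower bound.

A second line of work treats families of problems. Zhou et al. (2022) recycle observations across thresholds for finitely many simulated systems. Guddat et al. (1990) study path following and its singularities. Lapucci et al. (2024) analyze deterministic methods that generate sets of Pareto-stationary points. We know of no published minimax run bound for (1) at all thresholds.

Several of our tools are borrowed:

- The local step is the prox-linear step (see Drusvyatskiy and Paquette, 2019).
- The gradient estimator is that of Gupal (1977), updated along a binary tree as in Asi et al. (2021).
- The jump rates are the Hessian entries of semi-discrete optimal transport (Kitagawa et al., 2019).
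- The entropy argument follows Benjamini et al. (2015).
- Splitting comes from rare-event simulation, and Giles and Haji-Ali (2024) also branch paths at times that accumulate geometrically at the horizon.

Section 2 describes the method, Section 3 gives the bounds, and Section 4 concludes.

## 2 Methodology

**Notation.** Norms are Euclidean unless marked otherwise, $\mathcal P$ denotes projection, and $H=(h_1,\dots,h_m)$. Constants $C$ may depend on $m$ and on $\Lambda,\bar y,\kappa$ below, but not on $d$, $\epsilon$ or the diameter of $\mathcal X$. The notation $\tilde O$ hides such constants and powers of logarithms.

### 2.1 Problem Formulation and Assumptions

A *run* chooses $x\in\mathbb R^d$ and a seed $\xi$, and returns $h_0(x;\xi),\dots,h_m(x;\xi)$. With CRNs, a seed may be reused any number of times. With *independent runs*, every seed is new. We count runs and do not count other computation.

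Following Jin et al. (2026), let $\mathcal Y=[0,\bar y]^m$ and $\mathcal L_b(x,y)=h_0(x)+y^\top(H(x)-b)$. On $\mathcal X\times\mathcal Y$ define

$$\mathfrak g_b(x,y)=\big(x-\mathcal P_{\mathcal X}[x-\nabla_x\mathcal L_b(x,y)],\ \ y-\mathcal P_{\mathcal Y}[y+H(x)-b]\big).$$

**Definition 1.** A pair $(x,y)$ is *$\epsilon$-stationary for $b$* if $\|\mathfrak g_b(x,y)\|\le\epsilon$. An *$\epsilon$-frontier* assigns such a pair to every $b\in[0,1]^m$.

**Assumption 1.** $\mathcal X$ is convex and compact, and $|h_j|\le\Lambda$ on $\mathcal X$ for all $j$. On $\mathbb R^d$, each $\nabla h_j$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. Moreover $\operatorname{Var}h_j(x;\xi)\le\Lambda^2$ for $j\ge1$, and also for $j=0$ when runs are independent.

**Assumption 2** (used with CRNs). Each path $h_j(\cdot;\xi)$ is locally Lipschitz and, at each fixed point, almost surely differentiable. For some $\beta\in[0,2]$ and all $x,x'$,

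$$\mathbb E\|\nabla h_j(x;\xi)\|^2\le\Lambda^2,\qquad \mathbb E\|\nabla h_j(x;\xi)-\nabla h_j(x';\xi)\|^2\le\Lambda^2\|x-x'\|^\beta .$$

The Lipschitz, smooth paths of Jin et al. (2026) have $\beta=2$. Smaller values allow kinks. For example, $|x-\xi|$ has $\beta=1$ when $\xi$ has a bounded density.

**Assumption 3** (CQ). There is $\kappa\in(0,1]$ such that, whenever $(x,y)$ is $\kappa$-stationary for some $b\in[0,1]^m$, a $d\times m$ matrix $R$ with $\|R\|\le1/\kappa$ satisfies:

1. $x+Rv\in\mathcal X$ for all $\|v\|\le\kappa$;
2. $\langle\nabla h_j(x),Rv\rangle=v_j$ for all $v$ and all $j\ge1$ with $h_j(x)\ge b_j-\kappa$.

This is a quantitative linear independence condition, imposed only at nearly stationary points. For a fixed problem on a box, compactness gives it for some $\kappa$ under the following condition: at every exactly stationary pair, the gradients of the active or violated constraints are independent on the coordinates that are not at a bound.

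### 2.2 Multilevel Finite-Difference Estimator

All estimates use the following form of the median of means (Minsker, 2015). If $\mathbb E\|X-\mathbb EX\|^2\le V$ and $\eta\le1/2$, then $O((1+V/a^2)\log(1/\eta))$ independent copies of $X$ give an estimate within $a$ of $\mathbb EX$ with probability at least $1-\eta$.

Fix $\delta=2^{-\ell}$ with $\ell\ge1$. Let $r=\delta/(2\Lambda\sqrt d)$ and let $w$ be uniform on $[0,r]^d$. Define $G_j(x)\in\mathbb R^d$ by

$$G_j(x)_k=\frac{h_j(x+w^{k\to r};\xi)-h_j(x+w^{k\to0};\xi)}{r},$$

where $w^{k\to t}$ is $w$ with coordinate $k$ set to $t$. One sample of all the $G_j(x)$ costs $2d$ runs. Write $\bar g_j(x)=\mathbb EG_j(x)$.

The search visits adaptively chosen points $x_0,x_1,\ldots\in\mathcal X$ with $\|x_n-x_{n-1}\|\le\delta$. We call these visits *ticks*. The *level* of tick $n$ is the largest $i\le\ell$ such that $2^i$ divides $n$. We maintain gradient estimates $\hat g_{j,n}$, the matrix $\hat J_n$ with rows $\hat g_{1,n},\dots,\hat g_{m,n}$, and constraint estimates $\hat H_n$.

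- **At level $\ell$,** estimate each $\bar g_j(x_n)$ afresh to accuracy $\delta/(2\ell+2)$, and $H(x_n)$ to accuracy $\delta$.
- **At level $i<\ell$,** estimate $\bar g_j(x_n)-\bar g_j(x_{n-2^i})$ to accuracy $\delta/(2\ell+2)$, using the same $(\xi,w)$ at both points. Add this to $\hat g_{j,n-2^i}$ to obtain $\hat g_{j,n}$. Set $\hat H_n=\hat H_{n-1}+\hat J_{n-1}(x_n-x_{n-1})$.

With independent runs, $\hat H_n$ is updated in the same way. The gradients are instead estimated afresh at every tick, to accuracy $\delta/2$, from samples of $(d/r')\,(h_j(x+r'e;\xi)-h_j(x;\xi'))\,e$. Here $e$ is uniform on the unit sphere and $r'=\delta/(2\Lambda)$.

**Lemma 1.** *Let Assumption 1 hold, together with Assumption 2 if CRNs are used. If every estimate meets its accuracy, then with $e_n=\hat H_n-H(x_n)$,*

$$\|\hat g_{j,n}-\nabla h_j(x_n)\|\le\delta,\qquad\|e_n\|\le C\delta,\qquad\sum_{k=1}^n\|e_k-e_{k-1}\|\le C\delta^2n.\tag{2}$$

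*A tick of level $i$ costs $c_i=\tilde O(d(2^i\delta)^\beta\delta^{-2})$ runs with CRNs, and $c_i=\tilde O(d^2\delta^{-4})$ independent runs.*

*Proof.* The entry $G_j(x)_k$ is the average of $\partial_kh_j(x+w;\xi)$ over $w_k$. Jensen's inequality therefore gives

$$\mathbb E\|G_j(x)\|^2\le\Lambda^2,\qquad\mathbb E\|G_j(x)-G_j(x')\|^2\le\Lambda^2\|x-x'\|^\beta.$$

Since $\|x_n-x_{n-2^i}\|\le2^i\delta$, the CRN cost follows. Also $\bar g_j(x)=\mathbb E\nabla h_j(x+w)$, which is within $\delta/2$ of $\nabla h_j(x)$. If tick $n$ has level $i<\ell$, then tick $n-2^i$ has a higher level. So $\hat g_{j,n}$ is a sum of at most $\ell+1$ estimates, whose errors total at most $\delta/2$.

The spherical estimator has second moment $O(d^2\delta^{-2})$. Its mean is the average of $\nabla h_j$ over a ball of radius $r'$. This settles the independent case.

Below level $\ell$, Taylor's formula gives $\|e_n-e_{n-1}\|\le C\delta^2$. The constraint estimate is refreshed every $1/\delta$ ticks, so $\|e_n\|\le C\delta$. At most $n\delta$ of the ticks $1,\dots,n$ are refreshes, and each changes the error by at most $C\delta$. ∎

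We assume that all estimates are accurate until the last step of the proof of Theorem 1.

### 2.3 Primal-Dual Step

At the current point $x$, with the current estimates, compute a saddle point $(\Delta,y)$ of

$$\min_{x+\Delta\in\mathcal X}\ \max_{y\in\mathcal Y}\ \langle\hat g_0,\Delta\rangle+y^\top(\hat H+\hat J\Delta-b)+\frac1{2\gamma}\|\Delta\|^2 .\tag{3}$$

The constant $\gamma$ is fixed in Lemma 4. Move to $x^+=x+\Delta$ in $\max\{1,\lceil\|\Delta\|/\delta\rceil\}$ equal ticks. The procedure $\mathrm{Solve}(b)$ repeats this step until it has made one with $\|\Delta\|\le\delta$, and then returns $(x^+,y)$.

**Lemma 2.** *The returned pair is $C\delta$-stationary for every $b'$ with $\|b'-b\|_\infty\le\delta$.*

*Proof.* The optimality conditions of (3) are

$$x^+=\mathcal P_{\mathcal X}[x^+-(\hat g_0+\hat J^\top y+\Delta/\gamma)],\qquad y=\mathcal P_{\mathcal Y}[y+(\hat H+\hat J\Delta-b)].$$

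By (2), the vectors in round brackets are within $C\delta$ of $\nabla_x\mathcal L_{b'}(x^+,y)$ and $H(x^+)-b'$. Projections are nonexpansive. ∎

Take $\delta$ to be the largest power of two with $C\delta\le\epsilon$. It then suffices to solve the thresholds in the grid $\mathcal G$ formed by the centers of the $\delta^{-m}$ cubes of side $\delta$.

### 2.4 Splitting Threshold Search Algorithm

The unsolved thresholds may form an arbitrary subset of $\mathcal G$. The next lemma gives a chain on any such set that has little drift and still spreads quickly. It is proved in Appendix A.1.

**Lemma 3.** *On every set $U\subset[0,1]^m$ of $N$ points there is a continuous-time Markov chain $(B_s)$ with symmetric rates $q$ and transition probabilities $p_s$ such that*

$$\frac1N\sum_b\Big\|\sum_{b'}q(b,b')(b'-b)\Big\|\le2m,\qquad\frac1N\sum_{b,b'}q(b,b')\|b'-b\|^2\le2m.\tag{4}$$

*If $B_0$ is uniform, then for all $s,\nu\in(0,1]$,*

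$$\mathbb P\bigg(p_s(B_0,B_s)>\frac CN\Big(\frac{1+\log N}{\nu^2s}\Big)^{m/2}\bigg)\le\nu.\tag{5}$$

**Algorithm 1 (STS).** Set $U=\mathcal G$. Repeat the following round a prescribed number of times, or until $U$ is empty.

1. Build the chain of Lemma 3 on $U$. Let $K\le\ell$ be the least integer with $2^{mK}\ge|U|$. Draw $S$ uniformly from $[1,2]$.
2. Start one *particle* at a fixed $x_0\in\mathcal X$ with tick $0$, and draw $B_0$ uniformly from $U$. A particle calls $\mathrm{Solve}(B_s)$ at time $0$ and at each jump of its chain. These calls take no chain time.
3. At time $S-4^{-k}$, for $k=1,\dots,K$, replace each particle by $2^m$ copies. The copies inherit the threshold, position, tick counter and stored estimates, and then use independent randomness. A particle that has been split $k$ times is in *stage $k$*.
4. Discard a particle just before its number of level-$i$ ticks during stage $k$ would exceed
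$$Q\,\delta^{-2}4^{-k}2^{-i}.\tag{6}$$
Tick $0$ is not counted.
5. At time $S$, each surviving particle records its latest returned pair for its threshold $B_S$. Remove these thresholds from $U$.

The quota (6) is below one when $k$ and $i$ are both large. Thus the many late particles never pay for an expensive estimate.

## 3 Convergence Analysis

### 3.1 Non-asymptotic Guarantees

**Theorem 1** (Budget of STS). *Suppose that Assumptions 1 and 3 hold, and let $\alpha\in(0,1)$. For all sufficiently small $\epsilon$, STS with the parameters chosen below returns an $\epsilon$-frontier with probability at least $1-\alpha$. With CRNs and Assumption 2, it uses at most*

$$\tilde O\big(d\,\epsilon^{-\max\{2+\bar m/2,\ \bar m+2-\beta\}}\big)$$

*runs. With independent runs, it uses at most $\tilde O(d^2\epsilon^{-\bar m-4})$.*

*Proof.* We first analyze one unsplit particle. We then show that most lineages meet their quotas and end at nearly distinct thresholds. Finally we count the runs.

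**Step 1: Bound the ticks of one particle.** The following lemma is proved in Appendix A.2.

**Lemma 4.** *For a suitable constant $\gamma$, every call of Solve terminates. Consecutive calls at $b^0,\dots,b^n\in\mathcal G$, with $v^k=b^k-b^{k-1}\ne0$, use $T$ ticks, where*

$$\delta^2T\le C+\sum_{k=1}^n\big(W_k(v^k)+C\|v^k\|^2\big).\tag{7}$$

*The function $W_k$ is determined when the call at $b^{k-1}$ ends, and $|W_k(v)|\le C$ and $W_k(v)\le C\|v\|$ for every grid jump $v$. Under Assumption 3 and for small $\delta$, there is also a vector $a_k$ with $\|a_k\|\le C$ such that $W_k(v)\le\langle a_k,v\rangle+C\|v\|^2$ for all grid jumps $v\ne0$.*

Run one particle on $[0,2]$ with no splitting or discarding. Let $T(s)$ count its ticks up to chain time $s$. While the chain is at $b$, the sum in (7) has compensator rate at most

$$C\Big\|\sum_{b'}q(b,b')(b'-b)\Big\|+C\sum_{b'}q(b,b')\|b'-b\|^2.$$

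The rates are symmetric, so $B_s$ is uniform for every $s$. By (4),

$$\mathbb E\,T(2)\le C\delta^{-2}.\tag{8}$$

**Step 2: A lineage survives with probability at least $3/4$.** For the analysis, continue all $2^{mK}$ lineages to time $S$, including discarded ones. Each lineage is distributed as the particle of Step 1, stopped at an independent time $S$.

Let $T_i(s)\le2^{-i}T(s)$ count that particle's ticks of level $i$. Since $T_i$ is nondecreasing and nonnegative, for $t\le1$ we have

$$\mathbb E[T_i(S)-T_i(S-t)]=\mathbb E\int_1^2\big(T_i(s)-T_i(s-t)\big)\,ds\le t\,\mathbb E\,T_i(2).$$

Stage $k\ge1$ lies within $[S-4^{-k},S]$. By (8), it contains at most $C\delta^{-2}4^{-k}2^{-i}$ level-$i$ ticks in expectation. The same bound for stage $0$ follows directly from (8). Take $Q=4C(\ell+1)^2$. Markov's inequality and a union bound over $(i,k)$ prove the claim.

**Step 3: Each round solves many thresholds.** Let $N=|U|$ and fix a lineage with chain $(B_s)$. Let $Z$ count the lineages that end at $B_S$, including this one.

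At most $2^{m(K-k+1)}$ lineages separate from it at the $k$th split. Given $S$ and its chain, each of them ends at $B_S$ with probability $p_{4^{-k}}(B_{S-4^{-k}},B_S)$. Apply (5) with $\nu=1/(8\ell)$. With probability at least $7/8$, these probabilities are at most $C\ell^{3m/2}2^{mk}/N$ for all $k$.

On that event the conditional mean of $Z$ is at most $C\ell^{1+3m/2}$, because $2^{mK}\le2^mN$. Hence $\mathbb P(Z\le Z_0)\ge3/4$ for $Z_0=8C\ell^{1+3m/2}$.

By Step 2, a lineage survives and has $Z\le Z_0$ with probability at least $1/2$. The number of thresholds solved is at least the sum of $1/Z$ over surviving lineages. Its expectation is therefore at least $2^{mK}/(2Z_0)\ge N/(2Z_0)$.

Each round thus multiplies $\mathbb E|U|$ by at most $1-1/(2Z_0)$. We prescribe $\lceil2Z_0\log(2\delta^{-m}/\alpha)\rceil$ rounds, after which $U$ is empty with probability at least $1-\alpha/2$.

**Step 4: Count the runs.** Put $X_i=Q\delta^{-2}2^{-i}$. Stage $k$ has at most $2^{mk}$ particles, and it has no level-$i$ tick unless $4^k\le X_i$. Its total number of level-$i$ ticks is therefore at most

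$$2^{(m-2)k}X_i\le X_i^{\bar m/2}.$$

The total budget is $\tilde O(\max_iX_i^{\bar m/2}c_i)$. With CRNs, writing $\rho=2^i\delta$, this is

$$\tilde O\Big(\max_{\delta\le\rho\le1}\ (\delta\rho)^{-\bar m/2}\cdot d\rho^\beta\delta^{-2}\Big).\tag{9}$$

The maximum is attained at $\rho=1$ or $\rho=\delta$, which gives the two exponents. With independent runs, the maximum is at $i=0$ and is $\tilde O(d^2\delta^{-\bar m-4})$.

It remains to account for inaccurate estimates. The analysis applies to an idealized algorithm in which each inaccurate estimate is replaced by its exact target. STS agrees with that algorithm until the first such replacement. The quotas bound the number of estimates by a deterministic $n_*=\tilde O(\delta^{-\bar m})$. Taking $\eta=\alpha/(2n_*)$ and applying Lemma 2 completes the proof. ∎

Without the constraint qualification, a deterministic sweep gives the following bound.

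**Theorem 2** (No constraint qualification). *Suppose that Assumptions 1 and 2 hold with $\beta\ge1$. With CRNs and for small $\epsilon$, an $\epsilon$-frontier can be found with probability at least $1-\alpha$ using $\tilde O(d\,\epsilon^{-m-2})$ runs.*

*Proof.* Call Solve along a path through $\mathcal G$ whose steps have length $\delta$. Lemma 4 with $W_k(v)\le C\|v\|$ gives $T\le C\delta^{-m-1}$, and we abort if this is exceeded. At most $2^{-i}T$ ticks have level $i$, and $2^{-i}c_i=\tilde O(d/\delta)$ when $\beta\ge1$. A union bound over the estimates finishes the proof. ∎

### 3.2 Lower Bounds

**Theorem 3.** *Fix $m\ge1$, $\beta\in[0,2]$ and $\bar y\ge2$. There are $\Lambda,\epsilon_0,c>0$, depending only on $m$, such that the following holds for $d>2m$ and $\epsilon\le\epsilon_0$. An algorithm that returns an $\epsilon$-frontier with probability at least $2/3$ on every instance of a class below needs a budget of at least the stated size.*

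| | Class (with $\kappa=1/4$ in Assumption 3) | Runs |
|---|---|---|
| (a) | Assumptions 1–3, CRNs | $c\,d\,\epsilon^{-\max\{2+m/2,\ m+2-\beta\}}$ |
| (b) | Assumptions 1–3, independent runs | $c\,d^2\epsilon^{-m-4}$ |
| (c) | Assumptions 1–3, no noise | $c\,d\,\epsilon^{-m}$ |
| (d) | Assumptions 1–2, CRNs | $c\,d\,\epsilon^{-m-2}$ |

*For $\beta=2$, these bounds persist up to a factor $\log(d/\epsilon)$ if every sample path must be $\Lambda$-Lipschitz with a $\Lambda$-Lipschitz gradient.*

The proof is in Appendix B. Combining it with Theorem 1 gives our main conclusion.

**Corollary 1.** *Let $m\ge2$ and $d>2m$. On class (a) with $\beta=2$, the minimax budget for an $\epsilon$-frontier is*

$$\tilde\Theta(d\epsilon^{-3})\ \text{ for }m=2,\qquad\tilde\Theta(d\epsilon^{-7/2})\ \text{ for }m=3,\qquad\tilde\Theta(d\epsilon^{-m})\ \text{ for }m\ge4.$$

### 3.3 Interpretation and Implications

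**Comparison with prior work.** Solving each grid threshold separately costs $\tilde O(d\epsilon^{-m-7})$ with the bound of Jin et al. (2026). It would still cost $d\epsilon^{-m-3}$ at the unconstrained rate of Fang et al. (2018). Theorem 2 improves on both without a constraint qualification. Under Assumption 3 and $\beta=2$, Theorem 1 saves a further factor of $\epsilon^{-1}$ for $m=2$ and $\epsilon^{-2}$ for $m\ge4$.

**Effect of CRN.** Expression (9) explains the exponents. STS needs about $(\epsilon\rho)^{-\bar m/2}$ gradient updates across distance $\rho$, and each costs $d\rho^\beta/\epsilon^2$ runs. For smooth paths, long updates dominate when $m<4$ and short ones dominate when $m>4$.

For $m\ge4$, the budget matches the noise-free lower bound (c) up to logarithms. Forbidding seed reuse on the same class raises it by a factor of order $d\epsilon^{-4}$, by (b). For the frontier problem, CRNs therefore change the minimax exponents of both $d$ and $\epsilon$.

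**Implication for problem (1).** Under the constraint qualification, a large enough cap $\bar y$ is never reached. The frontier then consists of approximate Karush–Kuhn–Tucker points of (1).

**Lemma 5.** *Let Assumptions 1 and 3 hold with $\bar y\ge\Lambda/\kappa+1$, and let $\epsilon$ be small. Every $\epsilon$-stationary pair for $b\in[0,1]^m$ satisfies $h_j(x)\le b_j+\epsilon$ and $y_j|h_j(x)-b_j|\le C\epsilon$ for all $j\ge1$.*

*Proof.* The $j$th dual entry of $\mathfrak g_b$ has magnitude

$$\min\{h_j-b_j,\ \bar y-y_j\}\ \text{ if }h_j\ge b_j,\qquad\min\{b_j-h_j,\ y_j\}\ \text{ otherwise.}\tag{10}$$

So $y_j\le\epsilon$ whenever $h_j<b_j-\kappa$. For any other $j$, let $R_j$ be the $j$th column of $R$. Testing the projection inequality at $x\pm\kappa R_j\in\mathcal X$ gives $|\langle\nabla_x\mathcal L_b,R_j\rangle|\le C\epsilon$. This inner product equals $\langle\nabla h_0,R_j\rangle+y_j+O(\epsilon)$. Hence $y_j\le\Lambda/\kappa+C\epsilon<\bar y-\epsilon$, and both claims follow from (10). ∎

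## 4 Conclusion

For $m\ge2$ constraints and $d>2m$, we determined up to logarithms the number of runs needed for a stationary frontier under a constraint qualification, with and without CRNs. For CRNs with $\beta\ge1$, we also determined it without a constraint qualification, for every $m\ge1$.

Some questions remain. For $m=1$ under Assumption 3 and $\beta=2$, our exponents are $5/2$ from below and $3$ from above. The lower bounds $d\epsilon^{-2-m/2}$ and $d\epsilon^{-m-2}$ use decision sets whose diameter grows as $\epsilon\to0$, so a fixed low-dimensional set may be easier. The guarantees concern stationarity rather than global optimality, and the constants and logarithmic factors grow with $m$. We have not tested STS numerically.

# Appendices

## A Proofs of Lemmas for Theorem 1

### A.1 Proof of Lemma 3

Let $\Omega=[0,1]^m$. By Aurenhammer et al. (1998), there are numbers $\varphi_b$ such that each polytope

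$$\Omega_b=\{w\in\Omega:\ \langle w,b\rangle-\varphi_b\ge\langle w,b'\rangle-\varphi_{b'}\ \text{ for all }b'\in U\}$$

has volume $1/N$. These cells tile $\Omega$. Let $b(w)$ be the label of the cell containing $w$. Let $F_{bb'}$ be the $(m-1)$-dimensional volume of $\Omega_b\cap\Omega_{b'}$, using counting measure when $m=1$. For $b\ne b'$, set

$$q(b,b')=NF_{bb'}/\|b-b'\|.$$

**Proof of (4).** On a facet shared with $\Omega_{b'}$, the outer normal of $\Omega_b$ is $\mathbf n=(b'-b)/\|b'-b\|$. Since $\int_{\partial\Omega_b}\mathbf n=0$,

$$\sum_{b'}q(b,b')(b'-b)=-N\int_{\partial\Omega_b\cap\partial\Omega}\mathbf n .$$

The boundary of $\Omega$ has measure $2m$, which gives the first bound. Next, sum the identities $\int_{\partial\Omega_b}\langle b,\mathbf n\rangle=0$ over $b$. With the sum taken over unordered pairs,

$$\sum_{\{b,b'\}}F_{bb'}\|b-b'\|=\int_{\partial\Omega}\langle b(w),\mathbf n\rangle\le m,\tag{11}$$

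because every coordinate of $b(w)$ lies in $[0,1]$. This gives the second bound.

**Proof of (5).** The cells are connected through their facets, so $p_t>0$ for $t>0$. Define

$$\mathcal E(t)=-\frac1N\sum_{b,c}p_t(b,c)\log p_t(b,c)\in[0,\log N].$$

The backward equation and the symmetry of $q$ give

$$\mathcal E'(t)=\sum_{\{b,b'\}}\frac{F_{bb'}}{\|b-b'\|}\sum_c\big(p_t(b,c)-p_t(b',c)\big)\log\frac{p_t(b,c)}{p_t(b',c)} .$$

The inner sum is a sum of two Kullback–Leibler divergences. By Pinsker's inequality it is at least $\|p_t(b,\cdot)-p_t(b',\cdot)\|_1^2$, and this distance is nonincreasing in $t$. Integrate over $(0,s)$, and apply the Cauchy–Schwarz inequality with (11):

$$\sum_{\{b,b'\}}F_{bb'}\|p_s(b,\cdot)-p_s(b',\cdot)\|_1\le\sqrt{m\log N/s}.$$

The left side is the sum over $c$ of the total variations of the piecewise constant functions $f_c(w)=p_s(b(w),c)$.

Divide $\Omega$ into $k^m$ equal cubes, and let $\bar f_c$ be the average of $f_c$ on each. The $L^1$ Poincaré inequality on these cubes gives

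$$\sum_c\int_\Omega|f_c-\bar f_c|\le\frac mk\sqrt{m\log N/s}.$$

Since $p_s$ is doubly stochastic, $\int f_c=1/N$, and so $\bar f_c\le k^m/N$. Wherever $f_c>2k^m/N$, we therefore have $f_c\le2|f_c-\bar f_c|$. Hence

$$\mathbb P\Big(p_s(B_0,B_s)>\frac{2k^m}N\Big)=\sum_c\int f_c\,\mathbf 1\Big\{f_c>\frac{2k^m}N\Big\}\le\frac{2m}k\sqrt{m\log N/s}.$$

Take $k=\lceil2m\nu^{-1}\sqrt{m(1+\log N)/s}\,\rceil$. ∎

### A.2 Proof of Lemma 4

Let $\pi(w)=\bar y\sum_j[w_j]_+$, and define

$$\Phi_b=h_0(x)+\pi(\hat H-b),\qquad M_b(\Delta)=h_0(x)+\langle\hat g_0,\Delta\rangle+\pi(\hat H+\hat J\Delta-b)+\frac{\|\Delta\|^2}{2\gamma}.$$

By (2), $|\Phi_b|\le C$. The step (3) minimizes $M_b$ over $\mathcal X-x$, and $M_b(0)=\Phi_b$.

Let $e,e^+$ be the constraint errors before and after a step. Taylor's formula and (2) give

$$h_0(x^+)=h_0(x)+\langle\hat g_0,\Delta\rangle+O(\delta^2+\|\Delta\|^2),$$
$$\hat H^+=\hat H+\hat J\Delta+(e^+-e)+O(\delta^2+\|\Delta\|^2).$$

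Since $\pi$ is Lipschitz, there is $C_1$ independent of $\gamma$ such that

$$\Phi_b^+\le\min M_b-\frac{\|\Delta\|^2}{2\gamma}+C_1\big(\delta^2+\|\Delta\|^2+\|e^+-e\|\big).\tag{12}$$

When the call at $b=b^{k-1}$ ends, define $W_k(v)=\min M_{b+v}-\Phi_b$. This is bounded in absolute value by a constant.

Let $D$ be the sum of $\delta^2+\|\Delta\|^2$ over all steps. A step uses at most $1+\|\Delta\|^2/\delta^2$ ticks, so $\delta^2T\le D$. By (2), the terms $\|e^+-e\|$ sum to at most $CD$. Each call has at most one step with $\|\Delta\|\le\delta$, so

$$2\sum\|\Delta\|^2\ge D-(n+1)\delta^2.$$

Now sum (12). At the first step of call $k\ge1$ use the definition of $W_k$, and at all other steps use $\min M_b\le\Phi_b$. With $C_2$ independent of $\gamma$, we obtain

$$\Big(\frac1{4\gamma}-C_2\Big)D\le C+\sum_{k=1}^nW_k(v^k)+\frac{(n+1)\delta^2}{4\gamma}.$$

Take $\gamma=1/(4C_2+4)$. Since $\|v^k\|\ge\delta$, this proves (7). The same inequality holds partway through the last call, so that call terminates.

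Choosing $\Delta=0$ gives $W_k(v)\le C\|v\|$.

Now suppose that Assumption 3 holds. By Lemma 2, the current point belongs to a $\kappa$-stationary pair for $b$, so a matrix $R$ is available. Put $a_k=R^\top\nabla h_0(x)$. Let $\delta\le\|v\|\le c_0$ for a small constant $c_0$, and consider the admissible step $\Delta=Rv$.

- If $h_j(x)\ge b_j-\kappa$, then $\langle\hat g_j,Rv\rangle-v_j=O(\delta\|v\|)$. The $j$th penalty term changes by $O(\|v\|^2)$.
- Otherwise, the argument of the $j$th penalty term is at most $-\kappa+C\delta+Cc_0<0$ both before and after the change. That term remains zero.

Therefore $W_k(v)\le\langle a_k,v\rangle+C\|v\|^2$. For $\|v\|>c_0$, this follows from $W_k(v)\le C\|v\|$ after enlarging $C$. ∎

## B Proof of Theorem 3

**Step 1: The instances.** Let $n=d-2m$, so that $n\ge d/(2m+1)$. Write $x=(u,v,z)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^n$. Let $a=A\epsilon$, where $A$ is a large constant depending on $m$. We use three parameter choices.

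| | $\rho$ | $M$ | $\tau$ | $(M/\rho\tau)^m$ has order |
|---|---|---|---|---|
| I | $a$ | $1$ | $1$ | $\epsilon^{-m}$ |
| II | $1$ | $a^{-1/2}$ | $1$ | $\epsilon^{-m/2}$ |
| III | $1$ | $1$ | $4a$ | $\epsilon^{-m}$ |

For small $\epsilon$, all three satisfy

$$a\le\rho\le1,\qquad 4aM\le\tau\le1,\qquad a(1+M^2)\le2\rho,\qquad M\epsilon/\tau\le\rho/A.\tag{13}$$

Let $\mathcal C=(5\rho\mathbb Z)^m\cap[0,M/\tau]^m$, so $|\mathcal C|\ge(M/(5\rho\tau))^m$. Fix a smooth $\omega:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $c\in\mathcal C$, put

$$\psi_c(x)=\omega(\|(v-c,z)\|/\rho)\,z.$$

These maps have disjoint supports and norm at most $2\rho$. Their Jacobians are bounded by an absolute constant $C_\omega$ and are $C_\omega/\rho$-Lipschitz. With $w=(v-Mu,z)$, define

$$h_j(x;\xi)=\tau u_j\quad(j\ge1),\qquad h_0(x;\xi)=-\tau\sum_ju_j+a\sqrt{\rho^2+\|w\|^2}-\sum_{c\in\mathcal C}\langle\theta_c+\zeta_c,\psi_c(x)\rangle .$$

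The unknown vectors satisfy $\|\theta_c\|\le100\epsilon$. The noise depends on the part of the theorem.

- For (a) and (d), a seed consists of independent $\zeta_c\sim\mathcal N(0,\rho^\beta I_n/n)$.
- For (b), all $\zeta_c=0$, and a standard normal variable is added to $h_0$.
- For (c), there is no noise.

The decision set is

$$\mathcal X=\{\|u\|_\infty\le2/\tau,\ \ \|v\|_\infty\le2M/\tau+4,\ \ \|z\|\le3\}.$$

Assumption 1 follows from (13), with $\Lambda$ depending only on $m$. The noise gradient has bounded second moment. Its increment between $x$ and $x'$ involves at most two centers, so it has second moment at most

$$C\rho^\beta\min\{1,\|x-x'\|^2/\rho^2\}\le C\|x-x'\|^\beta.$$

The mean gradient is bounded and Lipschitz, so Assumption 2 holds as well.

**Step 2: A frontier reveals every $\theta_c$.** We claim that any $\epsilon'$-stationary pair with $\epsilon'\le\tau/4$ satisfies

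$$|\tau u_j-b_j|\le\epsilon'\quad\text{for all }j.\tag{14}$$

By (13), $\partial_{u_j}\mathcal L_b$ is within $\tau/4$ of $\tau(y_j-1)$. Suppose that $\tau u_j-b_j>\epsilon'$. Then (10) forces $y_j\ge\bar y-\epsilon'$, so $\partial_{u_j}\mathcal L_b\ge\tau/2>\epsilon'$. Stationarity then puts $u_j$ within $\epsilon'$ of its lower bound, which contradicts $u_j>0$. In the opposite case, $y_j\le\epsilon'$ and $u_j$ is within $\epsilon'$ of its upper bound, which contradicts $\tau u_j<1$. This proves (14).

When $\tau=1$, (14) also verifies Assumption 3 with $\kappa=1/4$: take $R$ to be the embedding into the $u$ coordinates.

Now take an $\epsilon$-stationary pair for $b=\tau c/M$. By (13) and (14), $\|Mu-c\|\le\sqrt m\,\rho/A\le\rho/2$.

Within distance $\epsilon$ of the boundary of the $v$-box or the $z$-ball, all the maps $\psi_{c'}$ vanish and the corresponding component of the negative gradient points inward. So the projection is inactive in $(v,z)$, and $\|\nabla_{(v,z)}h_0\|\le\epsilon$. For large $A$, it follows that

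$$\frac{a\|w\|}{\sqrt{\rho^2+\|w\|^2}}\le(1+100C_\omega)\epsilon\le\frac a4 .$$

Thus $\|w\|<\rho/2$ and $\|(v-c,z)\|<\rho$. Near this point $\psi_c=z$, and therefore

$$\Big\|\frac{az}{\sqrt{\rho^2+\|w\|^2}}-\theta_c\Big\|\le\epsilon .$$

The frontier determines $\theta_c$ to within $\epsilon$.

**Step 3: The cost of estimating one $\theta_c$.** Draw the $\theta_c$ independently from $\mathcal N(0,s^2I_n)$ with $s^2=100\epsilon^2/n$. Replace a draw by $0$ if its norm exceeds $100\epsilon$. For each $c$ this has probability at most $0.01$.

Suppose that the algorithm has budget $\mathsf N$. Some $c$ receives at most $\mathsf N/|\mathcal C|$ runs in the support of $\psi_c$ on average. With probability at least $0.9$, it receives at most $L=10\mathsf N/|\mathcal C|$.

Undo the truncation for this $c$, simulate all other centers, and stop before exceeding $L$ such runs. This gives an estimator of the Gaussian vector $\theta_c$ that uses at most $L$ adaptive linear measurements. It is within $\epsilon$ of $\theta_c$ with probability at least $2/3-0.11>1/2$.

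By successive Gaussian conditioning, the posterior is the same as if the realized measurement vectors had been fixed in advance. In the noisy models it is Gaussian with precision $s^{-2}I+\Gamma$, where $\operatorname{tr}\Gamma\le\iota L$:

- **With CRNs,** the runs on one seed reveal $\Pi(\theta_c+\zeta_c)$, where $\Pi$ projects onto the span of their measurement vectors. That seed adds $n\rho^{-\beta}\Pi$ to $\Gamma$. So $\iota=n\rho^{-\beta}$.
- **With independent runs,** each run adds $\psi_c\psi_c^\top$. So $\iota=4\rho^2$.

Suppose that $\iota L\le n/(2s^2)$. Then at least $k=\lceil n/2\rceil$ eigenvalues of the posterior covariance are at least $s^2/2$. Without noise, the same is true if $L\le n/2$.

By Anderson's inequality and the chi-square Chernoff bound, every ball of radius $\epsilon$ then has posterior probability at most

$$\mathbb P(\chi_k^2\le k/25)\le(\mathrm e/25)^{k/2}<\tfrac12.$$

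This is a contradiction. Hence, up to constants, $\mathsf N/|\mathcal C|$ is at least $n\rho^\beta\epsilon^{-2}$ with CRNs, $n^2\rho^{-2}\epsilon^{-2}$ with independent runs, and $n$ without noise.

**Step 4: Conclusion.** Choice I gives (b), (c) and the exponent $m+2-\beta$ in (a). Choice II gives the exponent $2+m/2$ in (a). Choice III gives (d).

For the last assertion, let $\beta=2$. The instances for (b) and (c) already have uniformly Lipschitz and smooth paths, and (c) supplies the exponent $m$ in (a). In choices II and III, divide the covariance of $\zeta_c$ by $C\log(d/\epsilon)$, and replace $\zeta_c$ by $0$ when its norm exceeds $1$. The mean is unchanged, and all paths now obey uniform bounds.

We may assume $\mathsf N\le d\epsilon^{-m-2}$. By Gaussian concentration and a union bound, for large $C$ the runs meet a truncated vector with probability at most $0.01$. Since $2/3-0.12>1/2$, Step 3 applies with $\iota$ larger by the factor $C\log(d/\epsilon)$. ∎
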